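# An Ellipse Law for Joint Pre-Equalization and Receiver Combining in Misaligned Over-the-Air Computation Under Rayleigh Fading

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** In federated learning (FL) with misaligned over-the-air computation (OAC), the maximum likelihood (ML) receiver separates the devices, so their signals need not arrive with equal amplitudes. We ask how the amplitude of a device should depend on its delay, and how much this freedom is worth. We use the model of Wang and Guo, with rectangular pulses, packets of $L\ge3$ symbols, one power-limited pre-equalization factor per device, and one receiver combiner. First, we find the error matrix in closed form. This solves the non-convex pre-equalization problem for a given combiner in time linear in the number $M$ of devices, and gives the largest possible gain over equal amplitudes. Then, we study the joint optimum as $M\to\infty$, for a fixed number $N\ge2$ of antennas, i.i.d. Rayleigh fading, equal gradient variances, and uniform delays. Let $d$ be the fraction of a symbol period on which all devices overlap. For fixed $L$ and $d$, the scaled reciprocals of the optimal amplitudes converge to an arc of an ellipse, and the mean square error (MSE) relative to synchronous OAC converges to an explicit constant. As $d\to0$, this constant grows like $\frac{L+2}{6}\ln^2(1/d)$, whereas equal amplitudes pay a factor of order $1/d$. Finally, when $L$ is fixed and the delays fill the whole symbol period, the optimal MSE of the sum has order $M\ln M$, against $M^2/\ln M$ for equal amplitudes.

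**INDEX TERMS** Federated learning, over-the-air computation, asynchronous, pre-equalization, receiver combining, global optimality, scaling laws.

## I. INTRODUCTION

Federated learning (FL) trains a shared model on data that stays at the edge devices. In each round, a parameter server (PS) needs only a weighted sum of the local gradients. Over-the-air computation (OAC) delivers this sum by letting all devices transmit at once.

Two effects limit its accuracy. The first is the *straggler* effect: if all signals must arrive with the same amplitude, the weakest channel dictates that amplitude. The second is *timing misalignment*: if the symbols arrive at different times, they overlap on only part of a symbol period.

### A. RELATED WORKS AND MOTIVATIONS

For synchronous OAC, the standard unbiased design is *uniform forcing* [1]. It equalizes the received amplitudes and chooses the combiner by max-min beamforming. Optimal power control and scaling laws for synchronous systems are studied in [2], [3], and randomly drawn combiners in [4].

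Shao, Gündüz, and Liew [5] introduced whitened matched filtering and sampling (WMFS) and the maximum likelihood (ML) estimator for misaligned OAC. In [6] they expressed its mean square error (MSE) through a large matrix inverse. They also showed that a receiver using only the aligned samples amplifies the noise by $1/d$, where $d$ is the overlapping fraction of the symbol period. Hellström et al. [7] designed unbiased receive filters for unknown bounded delays.

The closest work is that of Wang and Guo [8]. They observed that the ML receiver removes the need for equal amplitudes, and wrote its error as a quadratic form $\boldsymbol x^H\boldsymbol A\boldsymbol x$ in the reciprocal effective gains. They then optimized the pre-equalization factors and a multi-antenna combiner by successive convex approximation (SCA). Their matrix $\boldsymbol A$ is defined through a matrix inverse, and SCA does not certify global optimality.

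Their observation raises a question that, to our knowledge, has not been studied: *how should the amplitude of a device depend on its delay, and how much of the $1/d$ penalty does the best choice remove?*

### B. CONTRIBUTIONS

We answer this question in the signal model of [8], under its maximum-power constraints and for packet lengths $L\ge3$.

- We compute $\boldsymbol A$ in closed form. It couples each device only to its two neighbors in the cyclic order of arrival (Theorem 1).
- For a given combiner, we find the globally optimal pre-equalization of $M$ devices in $O(M)$ operations (Theorem 2). For arbitrary channels, the joint optimum improves on uniform forcing by at most an explicit factor, and this factor is attained (Theorem 3).
- For a fixed number $N\ge2$ of antennas, i.i.d. Rayleigh fading, equal gradient variances, uniform delays, and fixed $L$ and $d$, we determine the joint optimum asymptotically as $M\to\infty$. We obtain its value (Theorem 4) and its elliptic amplitude profile (Theorem 5). The timing penalty grows like $\ln^2(1/d)$ as $d\to0$.
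- Under the same channel assumptions and for fixed $L$, we determine the optimal MSE within a factor of $4.5$ when the delays fill the whole symbol period (Corollary 2).

Several of our tools are classical. For $L=1$, Theorem 1 reduces to the inverse of Slepian's triangular covariance [9]. Our algorithm is Chandrasekaran's pivoting rule [10], which becomes applicable through Theorem 1. The existence of a good combiner is proved by the second-moment method of random covering theory [11].

### C. ORGANIZATION

Section II describes the model, and Section III analyzes the aggregation error. Section IV treats the design problem. Section V gives numerical values and limitations, and Section VI concludes. The longer proofs are in the appendices.

### D. NOTATIONS

Boldface letters denote vectors and matrices, and $(\cdot)^H$ is the conjugate transpose. Vector inequalities are entrywise, $\mathbf 1_E$ is an indicator, and $y^+=\max\{y,0\}$. "With high probability" (w.h.p.) means with probability tending to one as $M\to\infty$.

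## II. SYSTEM MODEL

### A. MISALIGNED OVER-THE-AIR AGGREGATION

A PS with $N$ antennas serves $M\ge2$ single-antenna devices. Device $m$ maps part of its weighted, centered gradient to a packet $s_m[1],\dots,s_m[L]$ with variance $v_m^2>0$. The PS wants the sums $s_+[j]=\sum_m s_m[j]$.

Device $m$ has channel $\boldsymbol h_m\in\mathbb C^N\setminus\{\boldsymbol 0\}$ and uses a pre-equalization factor $b_m$ with $v_m^2|b_m|^2\le P_0$. The PS applies a unit-norm combiner $\boldsymbol f$, so the effective gain is $K_m=\boldsymbol f^H\boldsymbol h_mb_m$. The PS knows the channels and the delays.

We normalize the symbol period to one. The delays satisfy $0=\tau_1<\dots<\tau_M=\tau<1$, and $s_m[\ell]$ is carried by a rectangular pulse on $[\tau_m+\ell-1,\tau_m+\ell)$. Put
$$d_k=\tau_{k+1}-\tau_k\quad(k<M),\qquad d=d_M=1-\tau .$$

### B. WMFS SCHEME AND ML ESTIMATION

WMFS averages the combined signal between consecutive symbol boundaries [5], [8]. The samples are
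$$r_k[i]=\sum_{m=1}^M K_m\,s_m[i-\mathbf 1_{m>k}]+n_k[i] \tag{1}$$
for $1\le k\le M$, $1\le i\le L+1$, and $(k,i)\neq(M,L+1)$. Here $s_m[0]=s_m[L+1]=0$, and the $n_k[i]\sim\mathcal{CN}(0,N_0/d_k)$ are independent.

When all $K_m\ne0$, this linear model has full column rank. The ML estimate $\hat s_+[j]$ is therefore the linear unbiased estimate of least variance. With $x_m=1/K_m$, its MSE is [8, Lemma 2]
$$\frac1L\sum_{j=1}^L\mathbb E\,|\hat s_+[j]-s_+[j]|^2=N_0\,Q(\boldsymbol x),\qquad Q(\boldsymbol x)=\frac1L\boldsymbol x^H\boldsymbol A\boldsymbol x . \tag{2}$$
This identity determines the Hermitian matrix $\boldsymbol A$. The aggregation error (2) is the term through which the channel enters the FL convergence analysis of [8].

## III. AGGREGATION ERROR ANALYSIS

Define
$$\alpha=\frac{L+2}{6},\qquad \beta=\frac{L-1+2d}{d(L+d)},\qquad \eta=\frac{(L-1)(L-2)+(L-4)d}{6d(L+d)} . \tag{3}$$

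**Theorem 1:** For all $L\ge1$ and $\boldsymbol x\in\mathbb C^M$,
$$Q(\boldsymbol x)=\alpha\sum_{k=1}^{M-1}\frac{|x_{k+1}-x_k|^2}{d_k}+\frac\beta2\big(|x_1|^2+|x_M|^2\big)+\eta\,|x_M-x_1|^2 . \tag{4}$$

*Proof:* See Appendix A.

The coefficients of order $1/d$ involve only the first and the last device. A straggler that arrives between them needs a large $|x_m|$, but it is charged only through the first sum in (4). This is why unequal amplitudes can help.

**From now on we assume $L\ge3$**, so that $\eta>0$. The balance between the first two terms of (4) is described by
$$\kappa=\frac{\beta\tau}{4\alpha}=\frac{3(1-d)(L-1+2d)}{2d(L+2)(L+d)},\qquad U=\operatorname{arsinh}\sqrt\kappa,\qquad \rho=\tanh U . \tag{5}$$
For long packets, $\kappa\approx 3(1-d)/(2Ld)$.

For a continuous, piecewise smooth real function $x$ on $[0,\tau]$, let
$$\mathcal Q(x)=\alpha\int_0^\tau x'(t)^2dt+\frac\beta2\big(x(0)^2+x(\tau)^2\big)+\eta\big(x(\tau)-x(0)\big)^2 .$$
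If $x_m=x(\tau_m)$ for all $m$, then $Q(\boldsymbol x)\le\mathcal Q(x)$ by Cauchy–Schwarz. Equality holds when $x$ is the piecewise linear interpolant.

**Lemma 1:** Map $t\in[0,\tau]$ to $u\in[-U,U]$ by
$$\tanh u=\rho\,(2t/\tau-1), \tag{6}$$
and write $x(t)=g(u)\operatorname{sech}u$. Then
$$\mathcal Q(x)=\frac{2\alpha\rho}{\tau}\int_{-U}^U\big(g^2+g'^2\big)du+\eta\big(x(\tau)-x(0)\big)^2 . \tag{7}$$

*Proof:* We have $dt=\frac{\tau}{2\rho}\operatorname{sech}^2u\,du$. Integration by parts and $\tanh^2+\operatorname{sech}^2=1$ give
$$\int_0^\tau x'^2dt=\frac{2\rho}\tau\int_{-U}^U(g'-g\tanh u)^2du=\frac{2\rho}{\tau}\Big[\int_{-U}^U(g^2+g'^2)\,du-\rho\big(g(U)^2+g(-U)^2\big)\Big].$$
Since $\frac\beta2\operatorname{sech}^2U=2\alpha\rho^2/\tau$, the boundary terms cancel the second term of $\mathcal Q$. ∎

## IV. JOINT OPTIMIZATION OF PRE-EQUALIZATION AND RECEIVER COMBINER

### A. PROBLEM FORMULATION

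Let $a_m(\boldsymbol f)=v_m/(\sqrt{P_0}\,|\boldsymbol f^H\boldsymbol h_m|)$. The least MSE under the power constraints is $N_0J^\star$, where
$$J^\star=\min\big\{Q(\boldsymbol x):\ \|\boldsymbol f\|_2=1,\ \ |x_m|\ge a_m(\boldsymbol f)\ \ \forall m\big\}. \tag{8}$$
This is [8, Problem (24)] without its constraint (24c), a lower bound on $|b_m|$ that was introduced there for the convergence proof. Our lower bounds on $J^\star$ remain valid if that constraint is added.

We use two benchmarks. Synchronous uniform forcing with the best combiner has MSE $N_0J_{\rm syn}$. Misaligned uniform forcing, which restricts (8) to $x_1=\dots=x_M$, has MSE $N_0J_{\rm uf}$. By (4),
$$J_{\rm syn}=\min_{\|\boldsymbol f\|_2=1}\max_m a_m(\boldsymbol f)^2,\qquad J_{\rm uf}=\beta J_{\rm syn}. \tag{9}$$
Since $\beta\ge(L-1)/(Ld)$, even ML estimation leaves a penalty of order $1/d$ when the amplitudes are equal.

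### B. EXACT PRE-EQUALIZATION FOR A GIVEN COMBINER

**Theorem 2:** Fix $\boldsymbol f$ such that all $a_m=a_m(\boldsymbol f)$ are finite.

1. The minimum of (8) over $\boldsymbol x\in\mathbb C^M$ is attained by the unique solution $\boldsymbol x^\star$ of the convex problem $\min\{Q(\boldsymbol x):\boldsymbol x\in\mathbb R^M,\ \boldsymbol x\ge\boldsymbol a\}$.
2. The piecewise linear function through the points $(\tau_m,x_m^\star)$ is concave. It bends only at devices that transmit at full power.
3. Algorithm 1 computes $\boldsymbol x^\star$ in $O(M)$ arithmetic operations.

*Proof:* See Appendix B.

**Algorithm 1: Optimal Pre-Equalization**

```
Input: a, and the nonzero entries of S = A/L from (4);
  C = {1, ..., M};
  while some m in C has (S a_C)_m < 0
    Store the equation (S x_C)_m = 0;
    Remove m from C;
    Set S_ik = S_ik - S_im S_mk / S_mm for i, k in C;
  end while
  Set x_m = a_m for m in C;
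  Solve the stored equations in reverse order;
Output: x, and b_m = 1 / (x_m f^H h_m);
```

### C. THE LARGEST POSSIBLE GAIN

**Theorem 3:** For all channels, variances, and delays,
$$\frac{J_{\rm uf}}{1+\kappa}\le J^\star\le J_{\rm uf}. \tag{10}$$
For every $L\geq 3$ and $\tau$, some instance attains the lower bound.

*Proof:* The upper bound holds by definition. Let $\sigma=(x_1+x_M)/2$ and $D=\sum_{k<M}|x_{k+1}-x_k|^2/d_k$. By (4), $Q\ge\alpha D+\beta|\sigma|^2$. Also,
$$|x_m-\sigma|\le\tfrac12\sum_{k<M}|x_{k+1}-x_k|\le\tfrac12\sqrt{\tau D}.$$
Cauchy–Schwarz now gives
$$|x_m|^2\le\Big(\frac1\beta+\frac\tau{4\alpha}\Big)Q=\frac{1+\kappa}{\beta}\,Q .$$
Every feasible point has $\max_m|x_m|^2\ge J_{\rm syn}$, which proves the lower bound.

For equality, take $N=1$, $M=3$, $\tau_2=\tau/2$, and $\boldsymbol a=(1,1+\kappa,1)$. Then $Q(\boldsymbol a)=\beta(1+\kappa)$ and $J_{\rm uf}=\beta(1+\kappa)^2$. ∎

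### D. THE JOINT OPTIMUM IN LARGE NETWORKS

We now use the channel and delay distributions of the simulations in [8].

**Assumption 1:** $N\ge2$ is fixed, and the $\boldsymbol h_m\sim\mathcal{CN}(\boldsymbol 0,\boldsymbol I)$ are independent. The variances are equal, and we normalize $v_m^2=P_0$.

**Assumption 2:** The *inner* delays $\tau_2,\dots,\tau_{M-1}$ are the ordered values of $M-2$ independent uniform variables on $(0,\tau)$, independent of the channels.

Define
$$\Pi=\frac{4\alpha U^2}{\tau}=\frac{2(L+2)}{3(1-d)}\operatorname{arsinh}^2\!\sqrt\kappa,\qquad J_0=\frac{M}{(N-1)\ln M}, \tag{11}$$
and
$$\psi(\xi)=\sup_{\lambda>0}\frac{\tanh\lambda}{\lambda+\sqrt{2\xi\lambda}+\xi}.$$
We have $\psi(\xi)\to\psi(0)=1$ as $\xi\to0$. Taking $\lambda=1$ shows that $\psi>1/4.5$ on $[0,1]$.

**Theorem 4:** Let Assumptions 1 and 2 hold. Let $L\ge3$ and $\tau$ be fixed or depend on $M$, with $\kappa=O(M)$ and $\ln(1+\kappa)/\ln M\to\zeta\in[0,1]$. Then for every $\varepsilon>0$, w.h.p.,
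$$\psi\Big(\frac{\zeta}{N-1}\Big)-\varepsilon\ \le\ \frac{J^\star}{\Pi J_0}\ \le\ 1+\varepsilon . \tag{12}$$
In particular, $J^\star/(\Pi J_0)\to1$ in probability if $\zeta=0$. The upper bound is achieved w.h.p. by drawing $M^{N-1}$ independent uniform combiners, running Algorithm 1 on each, and keeping the best.

*Proof:* See Appendices C and D.

**Corollary 1:** Under Assumptions 1 and 2, with $L\ge3$ and $d$ fixed,
$$J^\star/J_{\rm syn}\to\Pi\quad\text{in probability}. \tag{13}$$
The gain $J_{\rm uf}/J^\star$ therefore tends to $\kappa/\operatorname{arsinh}^2\sqrt\kappa$. Moreover, $\Pi\sim\frac{L+2}6\ln^2(1/d)$ as $d\to0$.

*Proof:* First apply Theorem 4 with $\tau=1/2$ and $L=M$. Then $\kappa\to0$ and $\Pi/\beta\to1$, so (9) and (10) give $J_{\rm syn}/J_0\to1$ in probability. This conclusion involves only the channels. Applying Theorem 4 again with the given $L$ and $d$ yields (13). The other claims follow from (5), (9), and (11). ∎

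The scale $J_0$ serves only as a reference level. It is a covering threshold of classical type, and for $N=2$ it corresponds to the largest empty cap among random points on a sphere [12]. The new quantity is the timing penalty $\Pi$. The next theorem identifies the design that attains it.

**Theorem 5 (Ellipse law):** Let Assumptions 1 and 2 hold, with $L\ge3$ and $d$ fixed. For any choice of global minimizers $(\boldsymbol x,\boldsymbol f)$ of (8),
$$\max_m\left|\frac{|x_m|^2}{J_0}-\frac U\rho\Big[1-\rho^2\Big(\frac{2\tau_m}\tau-1\Big)^2\Big]\right|\to0\quad\text{in probability}. \tag{14}$$

*Proof:* See Appendix E.

Thus the points $(\tau_m,|x_m|/\sqrt{J_0})$ approach an arc of an ellipse. To leading order, the optimal received power $|K_m|^2$ of a device depends on its delay and not on its channel. The first and last devices should arrive with $1/(1-\rho^2)=1+\kappa$ times the power of a device in the middle.

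*Remark 1:* The following heuristic explains the shape; the proofs do not rely on it. A fixed combiner supports $\boldsymbol x$ with probability $\exp(-\sum_m|x_m|^{-2})$, and roughly $M^{N-1}$ combiners behave independently. This suggests minimizing $\mathcal Q(x)\int x^{-2}dt$. The Euler–Lagrange equation is $x''=-cx^{-3}$, whose solutions are square roots of quadratics [13].

**Corollary 2:** Let Assumption 1 hold and fix $L\ge3$. Let all $M$ arrival times be independent and uniform on one symbol period, independent of the channels, with delays measured from the earliest arrival. Then for every $\varepsilon>0$, w.h.p.,
$$\psi\Big(\frac1{N-1}\Big)-\varepsilon\ \le\ \frac{6(N-1)}{L+2}\cdot\frac{J^\star}{M\ln M}\ \le\ 1+\varepsilon . \tag{15}$$
In contrast, $J_{\rm uf}$ has order $M^2/\ln M$ in probability.

*Proof:* Conditionally on the range $\tau$, Assumption 2 holds. The overlap $d$ has the $\mathrm{Beta}(2,M-1)$ distribution, so $Md$ converges in law to a positive finite variable.

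Fix $c>1$. Along any sequence with $1/c\le Md\le c$, we have $\kappa=\Theta(M)$, $\zeta=1$, and $\Pi\sim\alpha\ln^2M$. Theorem 4 holds along every such sequence, and hence uniformly over this range of $d$. Letting $c\to\infty$ gives (15). The last claim follows from (9) and $J_{\rm syn}/J_0\to1$. ∎

### E. COMPUTATIONAL COMPLEXITY

Given the sorted delays, (4) provides $\boldsymbol A$ in $O(M)$ operations, with no $ML\times ML$ inversion. Evaluating one combiner, including its optimal pre-equalization, costs $O(NM)$. For fixed $N$, the search in Theorem 4 therefore costs $O(M^N)$. Under the assumptions of that theorem, it is asymptotically globally optimal when $\zeta=0$.

## V. NUMERICAL VALUES AND DISCUSSIONS

### A. NUMERICAL VALUES

Table 1 evaluates the formulas above. Its entries are not simulation results.

**TABLE 1.** MSE relative to synchronous uniform forcing.

| $L$ | $d$ | $\kappa$ | Equal amplitudes, $\beta$ | Joint optimum as $M\to\infty$, $\Pi$ | Lower bound for all channels, $\beta/(1+\kappa)$ |
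|---|---|---|---|---|---|
| 260 | 0.1 | 0.051 | 9.97 | 9.80 | 9.48 |
| 16 | 0.01 | 7.74 | 93.8 | 37.0 | 10.7 |
| 16 | 0.001 | 78.1 | 938 | 99.3 | 11.9 |
| 4 | 0.001 | 187 | 750 | 43.9 | 3.98 |

The first row has the packet length and maximum delay of [8, Table 1]. By Theorem 3, no solution of (8) in that setting beats uniform forcing with the best combiner by more than 0.22 dB, whatever the channels and the number of devices. Nearly all of the available gain there lies in the combiner. Unequal amplitudes matter when $Ld$ is small, and in the last row their limiting gain is 12.3 dB.

### B. FURTHER DISCUSSION

Theorems 1–3 hold at every network size. Theorems 4 and 5 are asymptotic, and we claim no rate of convergence. Their proofs work on the scale $\ln M$, so convergence may be slow. They do not cover $N=1$.

When $\zeta>0$, as in Corollary 2, we have not determined the leading constant. Our bounds differ by a factor below $4.5$, and this factor tends to one as $N$ grows.

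All results take the transceiver structure and the symbol period as given. A system that may lengthen its symbols can also enlarge $d$ directly, at a cost in rate. Biased estimators, precoding across symbols, and other pulse shapes lie outside problem (8).

## VI. CONCLUSION

We determined how misaligned OAC with ML estimation should use the freedom of unequal amplitudes. The error matrix has a closed form that gives the optimal pre-equalization for any combiner and limits the gain over uniform forcing to $1+\kappa$. In large multi-antenna Rayleigh networks with uniform delays and fixed $L\ge3$ and $d$, the optimal profile is elliptic and the gain tends to $\kappa/\operatorname{arsinh}^2\sqrt\kappa$. The resulting timing penalty grows like $\ln^2(1/d)$ instead of $1/d$.

## APPENDIX A: PROOF OF THEOREM 1

By continuity, assume that all $x_m\ne0$. Fix $j$, and consider a linear estimate $\sum_{k,i}\phi_k[i]r_k[i]$ of $s_+[j]$. For $0\le\ell\le L$, let $\Phi_m[\ell]$ be the total weight of the samples that end by time $\tau_m+\ell$. Then
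$$\phi_k[i]=\Phi_{k+1}[i-1]-\Phi_k[i-1]\ \ (k<M),\qquad \phi_M[i]=\Phi_1[i]-\Phi_M[i-1].$$
Conversely, every array $\Phi$ defines weights in this way.

The coefficient of $s_m[\ell]$ in the estimate is $K_m(\Phi_m[\ell]-\Phi_m[\ell-1])$. Put $w=j/(L+1)$, $\bar w=1-w$, and $\chi_\ell=\mathbf 1_{\ell\ge j}-\bar w$. The estimate is unbiased exactly when
$$\Phi_m[\ell]=c_m+x_m\chi_\ell$$
for some constants $c_m$. Note that $\sum_{\ell=0}^L\chi_\ell=0$ and $\sum_{\ell=0}^L\chi_\ell^2=B_j$, where $B_j=(L+1)w\bar w$.

Let $D=\sum_{k<M}|x_{k+1}-x_k|^2/d_k$, $G=c_M-c_1$, and $y_\ell=x_1\chi_\ell-x_M\chi_{\ell-1}$. The variance divided by $N_0$ is
$$B_jD+(L+1)\sum_{k<M}\frac{|c_{k+1}-c_k|^2}{d_k}+\frac1d\sum_{\ell=1}^L|y_\ell-G|^2 .$$
For given $G$, the minimum of the middle term is $(L+1)|G|^2/\tau$. Minimizing next over $G$, and using $L+(L+1)d/\tau=(L+d)/\tau$, leaves
$$B_jD+\frac1d\Big[\sum_\ell|y_\ell|^2-\frac{\tau}{L+d}\Big|\sum_\ell y_\ell\Big|^2\Big]. \tag{16}$$

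Write $\sigma=(x_1+x_M)/2$, $\Delta=x_M-x_1$, and $e_j=w-\frac12$. Then $y_\ell=\bar w\Delta$ for $\ell<j$, $y_j=\sigma-e_j\Delta$, and $y_\ell=-w\Delta$ for $\ell>j$. Hence
$$\sum_\ell y_\ell=\sigma+e_j\Delta,\qquad \sum_\ell|y_\ell|^2=|\sigma-e_j\Delta|^2+\big(B_j-\tfrac12-2e_j^2\big)|\Delta|^2 .$$

The averages of $B_j$, $e_j$, and $e_j^2$ over $j=1,\dots,L$ are $\alpha$, $0$, and $\frac{L-1}{12(L+1)}$. Also, $1+\frac\tau{L+d}=\frac{L+1}{L+d}$. Averaging (16) therefore gives
$$Q=\alpha D+\beta|\sigma|^2+\frac{(L-1)(2L+2d-1)}{12d(L+d)}|\Delta|^2 .$$
Substituting $|\sigma|^2=\frac12(|x_1|^2+|x_M|^2)-\frac14|\Delta|^2$ yields (4). ∎

## APPENDIX B: PROOF OF THEOREM 2

Since $\eta>0$, replacing every $x_m$ by $|x_m|$ does not increase (4). The matrix $\boldsymbol S=\boldsymbol A/L$ is real and positive definite, with nonpositive off-diagonal entries. This proves part 1. The solution $\boldsymbol x^\star$ is the unique vector satisfying
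$$\boldsymbol x\ge\boldsymbol a,\qquad \boldsymbol S\boldsymbol x\ge\boldsymbol 0,\qquad (x_m-a_m)(\boldsymbol S\boldsymbol x)_m=0\quad\forall m. \tag{17}$$

For $1<m<M$,
$$(\boldsymbol S\boldsymbol x)_m=\alpha\Big(\frac{x_m-x_{m-1}}{d_{m-1}}-\frac{x_{m+1}-x_m}{d_m}\Big).$$
By (17), the slopes are nonincreasing and change only where $x_m=a_m$. This proves part 2.

For part 3, we maintain the following invariant. The current $\boldsymbol S$ is positive definite with nonpositive off-diagonal entries, and $\boldsymbol x^\star_C$ satisfies (17) for $(\boldsymbol S,\boldsymbol a_C)$.

Suppose that $(\boldsymbol S\boldsymbol a_C)_m<0$. By the invariant,
$$0\le(\boldsymbol S\boldsymbol x_C^\star)_m\le(\boldsymbol S\boldsymbol a_C)_m+S_{mm}(x_m^\star-a_m).$$
Thus $x_m^\star>a_m$, and the stored equation $(\boldsymbol S\boldsymbol x^\star_C)_m=0$ is correct. Eliminating $x_m$ with it leaves the other entries of $\boldsymbol S\boldsymbol x_C^\star$ unchanged. The Schur complement is again positive definite with nonpositive off-diagonal entries, so the invariant persists. At termination $\boldsymbol a_C$ also satisfies (17), and uniqueness gives $\boldsymbol x_C^\star=\boldsymbol a_C$.

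At every stage, each index is coupled only to its cyclic neighbors in $C$. An elimination therefore changes $O(1)$ entries and affects the test at no more than two indices. With a linked list and a queue of indices to retest, the total cost is $O(M)$. ∎

## APPENDIX C: PROOF OF THE UPPER BOUND IN THEOREM 4

Let $u_m$ be the image of $\tau_m$ under (6). In Appendices C and D we list the inner devices in random order. Their pairs $(u_m,\boldsymbol h_m)$ are then i.i.d., and $u_m$ has density $\operatorname{sech}^2u/(2\rho)$ on $[-U,U]$. We use the bounds
$$\frac{U}{1+U}\le\rho\le\min\{1,U\},\qquad 2U\le\ln(1+\kappa)+\ln4\le\ln M+O(1).$$

*Step 1: The profile.* Fix $\varepsilon\in(0,1)$ and set
$$\Lambda=(1-\varepsilon)(N-1)\ln M,\quad \theta=\frac{\rho\Lambda}{MU},\quad z_0=(\ln M)^{-1/2},\quad z(u)=\min\{\theta\cosh^2u,\,z_0\}.$$
Take $x_m=z(u_m)^{-1/2}$. The underlying even function is the maximum of $\theta^{-1/2}\operatorname{sech}u$ and the constant $z_0^{-1/2}$. Taking this maximum does not increase the derivative term of $\mathcal Q$, and it adds at most $\beta/z_0$ to the boundary term. Lemma 1 with constant $g$ gives
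$$Q(\boldsymbol x)\le\frac{4\alpha\rho U}{\tau\theta}+\frac\beta{z_0}=\frac{\Pi J_0}{1-\varepsilon}+\frac\beta{z_0}. \tag{18}$$
Since $\sinh U/U$ is increasing, $\beta/\Pi=(\sinh U/U)^2=O(M/\ln^2M)$. The last term of (18) is thus $o(\Pi J_0)$.

Say that device $m$ *blocks* $\boldsymbol f$ if $|\boldsymbol f^H\boldsymbol h_m|^2<z(u_m)$. If no device blocks $\boldsymbol f$, then $(\boldsymbol x,\boldsymbol f)$ is feasible.

*Step 2: Two moments.* Let $V$ be the normalized measure of the unit vectors that no inner device blocks. An inner device blocks a given $\boldsymbol f$ with probability
$$p\le\mathbb E\,z(u)\le\theta U/\rho=\Lambda/M .$$
Hence $\mathbb EV=(1-p)^{M-2}\ge(1-o(1))e^{-\Lambda}$.

For two unit vectors, let $\omega=1-|\boldsymbol f^H\boldsymbol f'|^2$. Given $\boldsymbol f^H\boldsymbol h$, the variable $\boldsymbol f'^H\boldsymbol h$ is complex Gaussian with variance $\omega$, so its density is at most $1/(\pi\omega)$. The probability $p_2$ that one inner device blocks both vectors therefore satisfies
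$$Mp_2\le M\,\mathbb E\big[z\min\{1,z/\omega\}\big]\le F(\omega):=\frac\Lambda U\int_0^U\min\{1,z(u)/\omega\}\,du\le\Lambda .$$
For independent uniform unit vectors, $\omega$ has density $(N-1)\omega^{N-2}$ on $(0,1)$. Since $p\Lambda\to0$,
$$\frac{\mathbb EV^2}{(\mathbb EV)^2}=\mathbb E_\omega\Big[\Big(1+\frac{p_2-p^2}{(1-p)^2}\Big)^{M-2}\Big]\le(1+o(1))\int_0^1e^{F(\omega)}(N-1)\omega^{N-2}d\omega. \tag{19}$$

*Step 3: Bounding $F$.* We claim that $F(\omega)\to0$ for each fixed $\omega>0$, and that uniformly in $\omega$,
$$F(\omega)\le O(1)+\frac{1-\varepsilon}{1-\varepsilon/2}(N-1)\ln\frac1\omega. \tag{20}$$
For $\omega\le M^{-1+\varepsilon/2}$, (20) follows from $F\le\Lambda$. Now let $\omega>M^{-1+\varepsilon/2}$, which eventually includes each fixed $\omega$.

If $\kappa\le M^{\varepsilon/4}$, then $z\le(1+\kappa)\Lambda/M$. Hence $F\le\Lambda^2(1+\kappa)M^{-\varepsilon/2}\to0$, which gives both claims.

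If $\kappa>M^{\varepsilon/4}$, then $\Lambda/U=O(1)$, $\theta=O(1/M)$, and $\theta e^{2U}=O(1)$. The bound $z(u)\le\sqrt{z_0\theta}\,e^u$ gives $F(\omega)=O(\sqrt{z_0}/\omega)$, which proves the first claim. The bound $z(u)\le\theta e^{2u}$ gives
$$F(\omega)\le\frac{\Lambda}{2U}+\Lambda\Big(1-\frac{\ln(\omega/\theta)}{2U}\Big)^+ .$$
For some constant $c>0$ and all large $M$, we have $\ln(\omega/\theta)\ge\ln M-\ln(1/\omega)-c\ge0$ and $2U\le\ln M+c$. The positive part is then at most $(\ln(1/\omega)+2c)/\ln M$, which proves (20).

*Step 4: Finding a combiner.* By (20) and dominated convergence, the right side of (19) tends to one. Chebyshev's inequality gives $V\ge\frac12M^{-(1-\varepsilon)(N-1)}$ w.h.p.

Consequently, w.h.p. one of $M^{N-1}$ independent uniform combiners is blocked by no inner device. The first such combiner is independent of $\boldsymbol h_1$ and $\boldsymbol h_M$, so these two devices block it with probability at most $2z_0\to0$. For this combiner, Algorithm 1 does at least as well as (18). Since $\varepsilon$ is arbitrary, the upper bound follows. ∎

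## APPENDIX D: PROOF OF THE LOWER BOUND IN THEOREM 4

Fix $\varepsilon\in(0,1/2)$ and $\lambda_0>0$. Set
$$W=\min\Big\{U,\frac{1-\varepsilon}2\ln M\Big\},\qquad q=\lceil2W/\lambda_0\rceil,\qquad \lambda=2W/q\le\lambda_0 .$$
Then $W/U\ge1-\varepsilon-o(1)$ and $q=O(\ln M)$. Split $[-W,W]$ into intervals $I_1,\dots,I_q$ of length $\lambda$. With $m$ ranging over the inner devices, define
$$R_k=\sum_{u_m\in I_k}\cosh^2u_m,\qquad Z_k(\boldsymbol f)=\min_{u_m\in I_k}|\boldsymbol f^H\boldsymbol h_m|^2\operatorname{sech}^2u_m .$$

*Step 1: The delays.* Every $R_k$ has mean $\mu=(M-2)\lambda/(2\rho)$. If $q\ge2$, then $\lambda\ge\lambda_0/2$. If $q=1$ and $M$ is large, then $W=U$ and $\lambda=2U\ge2\rho$. In both cases $\mu=\Omega(M)$.

Each device contributes at most $\cosh^2W\le M^{1-\varepsilon}$ to $R_k$. The Chernoff bound gives
$$\Pr\{R_k<(1-\varepsilon)\mu\}\le\exp\big(-\varepsilon^2\mu/(2M^{1-\varepsilon})\big).$$
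Hence w.h.p. $R_k\ge(1-\varepsilon)\mu$ for all $k$. We condition on such delays. In particular, every interval contains a device.

*Step 2: All combiners at once.* For fixed $\boldsymbol f$, the variables $R_kZ_k(\boldsymbol f)$ are independent unit exponentials. By [14, Lemma 1], a sum of $q$ such variables exceeds
$$\Gamma=q+\sqrt{2qy}+y$$
with probability at most $e^{-y}$. Take $y=(1+\varepsilon)(N-1)\ln M$.

Let $\delta=1/(\sqrt M\ln M)$. Unit vectors modulo phase form a compact manifold of real dimension $2(N-1)$. They therefore have a $\delta$-net of size $O(\delta^{-2(N-1)})=M^{N-1+o(1)}$. By a union bound, w.h.p. $\sum_kZ_k\le\Gamma/((1-\varepsilon)\mu)$ at every net point.

Also, w.h.p. $\max_m\|\boldsymbol h_m\|_2^2=O(\ln M)$. Moving $\boldsymbol f$ by at most $\delta$ changes $(\sum_kZ_k)^{1/2}$ by at most $\sqrt q\,\delta\max_m\|\boldsymbol h_m\|_2$. Since $q\mu\le M(1+U)$ and $\Gamma\ge\ln M$, the square of this change, divided by $\Gamma/\mu$, is $O(1/\ln M)$. Thus w.h.p.
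$$\sup_{\|\boldsymbol f\|_2=1}\ \sum_{k=1}^qZ_k(\boldsymbol f)\le(1+o(1))\frac{\Gamma}{(1-\varepsilon)\mu}. \tag{21}$$

*Step 3: The cost of one interval.* On any interval $I$ of length $\lambda$,
$$\max_I g^2\le\coth\lambda\int_I(g^2+g'^2)\,du. \tag{22}$$
To verify this, take $I=[0,\lambda]$ and $v\in I$, and put
$$k_v(u)=\frac{\cosh(\min\{u,v\})\cosh(\lambda-\max\{u,v\})}{\sinh\lambda}.$$
Integration by parts gives $g(v)=\int_I(gk_v+g'k_v')\,du$. In particular, $\int_I(k_v^2+k_v'^2)\,du=k_v(v)\le\coth\lambda$. Cauchy–Schwarz proves (22).

*Step 4: Summing the costs.* Let $(\boldsymbol x,\boldsymbol f)$ be feasible. Replace $\boldsymbol x$ by its entrywise modulus, which does not increase $Q$. Interpolate linearly in $t$, and define $g$ as in Lemma 1. Feasibility implies $\max_{I_k}g^2\ge1/Z_k(\boldsymbol f)$. By (7), (22), and Cauchy–Schwarz,
$$Q(\boldsymbol x)\ge\frac{2\alpha\rho}\tau\tanh\lambda\sum_k\frac1{Z_k(\boldsymbol f)}\ge\frac{2\alpha\rho}{\tau}\cdot\frac{q^2\tanh\lambda}{\sum_kZ_k(\boldsymbol f)} .$$
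Inserting (21) and $q\lambda=2W$ gives, w.h.p.,
$$J^\star\ge(1-\varepsilon-o(1))\,\frac{4\alpha W^2}\tau\cdot\frac{\tanh\lambda}\lambda\cdot\frac M\Gamma .$$
Let $\xi=\zeta/(N-1)$. Then $q/y\le\xi/\lambda_0+o(1)$. Since $\tanh\lambda/\lambda$ is decreasing,
$$\frac{J^\star}{\Pi J_0}\ge\frac{(1-\varepsilon)^3}{1+\varepsilon}\cdot\frac{\tanh\lambda_0}{\lambda_0+\sqrt{2\xi\lambda_0}+\xi}-o(1).$$
The constants $\varepsilon$ and $\lambda_0$ are arbitrary, so the lower bound follows. ∎

## APPENDIX E: PROOF OF THEOREM 5

Here $U$ is fixed. Let $(\boldsymbol x,\boldsymbol f)$ be optimal, let $x(t)$ be the linear interpolant of the $|x_m|$, and normalize
$$g(u)=\sqrt{\frac{\rho}{UJ_0}}\;x(t)\cosh u .$$
Because $\operatorname{sech}^2u=1-\rho^2(2t/\tau-1)^2$, it suffices to show that $\|g-1\|_\infty\to0$ in probability.

Fix small $\varepsilon,\lambda_0>0$. By (7) and the upper bound in Theorem 4, w.h.p.
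$$\frac1{2U}\int_{-U}^U(g^2+g'^2)\,du\le\frac{J^\star}{\Pi J_0}\le1+\varepsilon. \tag{23}$$

Use the intervals of Appendix D. For large $M$ we have $W=U$, $q$ is fixed, $\Gamma=(1+o(1))y$, and $q\mu=(M-2)U/\rho$. Let $G_k=\max_{I_k}g$. Feasibility gives $G_k^{-2}\le(UJ_0/\rho)Z_k(\boldsymbol f)$. From (21), (22), and (23), w.h.p.
$$\frac1q\sum_kG_k^{-2}\le\frac{1+\varepsilon}{1-\varepsilon}+o(1),\qquad \frac1q\sum_kG_k^2\le(1+\varepsilon)\lambda\coth\lambda .$$
For $G>0$ we have $(G-1)^2\le G^2+G^{-2}-2$. Hence
$$\frac1q\sum_k(G_k-1)^2=O(\varepsilon+\lambda_0^2).$$

On $I_k$ we also have $(g-G_k)^2\le\lambda\int_{I_k}g'^2du$. Together with (23), this gives $\|g-1\|_2^2=O(\varepsilon+\lambda_0^2)$ w.h.p. The events used do not depend on the chosen minimizer. Since $\varepsilon$ and $\lambda_0$ are arbitrary, $\|g-1\|_2\to0$ in probability.

Finally,
$$\|g-1\|_\infty^2\le\frac{\|g-1\|_2^2}{2U}+2\|g-1\|_2\|g'\|_2,$$
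and $\|g'\|_2$ is bounded w.h.p. by (23). ∎

## REFERENCES

[1] L. Chen, X. Qin, and G. Wei, "A uniform-forcing transceiver design for over-the-air function computation," *IEEE Wireless Commun. Lett.*, vol. 7, no. 6, pp. 942–945, 2018.

[2] X. Cao, G. Zhu, J. Xu, and K. Huang, "Optimized power control for over-the-air computation in fading channels," arXiv:1906.06858, 2019.

[3] W. Liu, X. Zang, Y. Li, and B. Vucetic, "Over-the-air computation systems: Optimization, analysis and scaling laws," arXiv:1909.00329, 2019.

[4] C. Xu, S. Liu, Y. Huang, B. Ottersten, and D. Niyato, "Random aggregate beamforming for over-the-air federated learning in large-scale networks," arXiv:2403.18946, 2024.

[5] Y. Shao, D. Gündüz, and S. C. Liew, "Federated edge learning with misaligned over-the-air computation," *IEEE Trans. Wireless Commun.*, vol. 21, no. 6, pp. 3951–3964, 2022.

[6] Y. Shao, D. Gündüz, and S. C. Liew, "Bayesian over-the-air computation," arXiv:2109.03780, 2021.

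[7] H. Hellström, S. Razavikia, V. Fodor, and C. Fischione, "Optimal receive filter design for misaligned over-the-air computation," arXiv:2309.16033, 2023.

[8] J. Wang and S. Guo, "Joint pre-equalization and receiver combining design for federated learning with misaligned over-the-air computation," *IEEE Open J. Commun. Soc.*, 2023, doi: 10.1109/OJCOMS.2023.3328931.

[9] D. Slepian, "First passage time for a particular Gaussian process," *Ann. Math. Statist.*, vol. 32, no. 2, pp. 610–612, 1961.

[10] R. Chandrasekaran, "A special case of the complementary pivot problem," *Opsearch*, vol. 7, pp. 263–268, 1970.

[11] J.-P. Kahane, *Some Random Series of Functions*, 2nd ed. Cambridge, U.K.: Cambridge Univ. Press, 1985.

[12] S. Janson, "Random coverings in several dimensions," *Acta Math.*, vol. 156, pp. 83–118, 1986.

[13] E. Pinney, "The nonlinear differential equation $y''+p(x)y+cy^{-3}=0$," *Proc. Amer. Math. Soc.*, vol. 1, p. 681, 1950.

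[14] B. Laurent and P. Massart, "Adaptive estimation of a quadratic functional by model selection," *Ann. Statist.*, vol. 28, no. 5, pp. 1302–1338, 2000.
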